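# The power of dominance rules in scheduling identical parallel machines to minimize total weighted completion time

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how much dominance rules alone can achieve when jobs are scheduled on identical parallel machines to minimize total weighted completion time. The classical rule of Elmaghraby and Park turns out not to be the best of its kind: we find the exact condition on two jobs under which one may always be started no later than the other. We then identify the strongest elimination test that uses only the scheduled jobs and the total unscheduled weight, and that retains every optimal schedule. Our main result concerns a search which uses this test and no lower bound. If the number of machines is fixed, and the data of the $n$ jobs are drawn independently from densities on the unit square bounded by $\phi$, then the expected size of the search tree is polynomial in $n$ and $\phi$. In the same model, tests which inspect a bounded number of jobs on each machine can leave exponentially many nodes.

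## 1. Introduction

We consider $n$ jobs and $m$ identical machines, where $n\ge m\ge2$. Job $i$ has a *processing time* $p_i>0$ and a *weight* $w_i>0$, which need not be integers. It is available from time zero and must run without interruption on a single machine, which does no other work meanwhile. We write $S_i$ and $C_i$ for its *start time* and *completion time*. The *cost* of a schedule is $\sum_i w_iC_i$, and a schedule of least cost is required.

By Smith's rule [20], each machine in an optimal schedule processes its jobs without idle time in *SWPT order*, that is, by nondecreasing $p_i/w_i$. Choosing the machines is NP-hard even for $m=2$ (Bruno et al. [6]). For integer data and fixed $m$, pseudopolynomial algorithms are given by Lawler and Moore [13] and by Lee and Uzsoy [14], and Bringmann et al. [5] obtain a running time of $O(\min\{p_{\max},w_{\max}\}^{2m-2}n)$. For unrestricted data, Dhar et al. [8] need $O(2.755^n)$ time, and $m^{n/2}$ times a polynomial when $m\in\{2,3\}$.

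Enumerative algorithms rely heavily on dominance. Elmaghraby and Park [9] show that a job which is both shorter and heavier than another may be started no later. This rule also supplies time windows for column generation [1] and arc-flow models [11]. Belouadah and Potts [4], in their fourth elimination test, apply it to *composite jobs* in the sense of Lawler [12], formed from at most three final jobs on each machine of a partial schedule. They observe that their elimination tests suffice to limit the search on some small problems, whereas larger problems call for their Lagrangean bound. This suggests a question which does not appear to have been studied. How strong can such tests be made, and can they take the place of the lower bound altogether?

We give three answers. Firstly, we determine the best rule for ordering the start times of two jobs from their own data. It is strictly stronger than that of [9], and it applies to composite jobs.

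Secondly, we characterize the partial schedules which cannot be excluded on the evidence of the scheduled jobs and the total unscheduled weight. For fixed $m$, we prove that their expected number is polynomial when jobs are assigned in SWPT order and both processing times and weights are randomly perturbed. The problem is then solved exactly in an expected polynomial number of arithmetic operations. To our knowledge, this is the first such guarantee for identical machines in the smoothed setting of Spielman and Teng [21].

Thirdly, already for two machines, no test confined to a bounded number of final jobs on each machine has this property.

The nearest probabilistic results are those of Beier and Vöcking [2, 3] and Röglin and Teng [18] for knapsack and other binary problems, with the refinements of Moitra and O'Donnell [16] and Brunsch and Röglin [7]. They require a separate, independent random coefficient for each term of an objective. They do not apply here, since our quadratically many coefficients $p_hw_i$ come from only $2n$ numbers and are the same on every machine.

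Section 2 treats pairs of jobs. The general test and the resulting algorithm are given in Section 3, and the algorithm is analyzed in Section 4. Section 5 gives the lower bound for restricted tests, and Section 6 lists some open questions.

## 2. Dominance between two jobs

In this section, we determine when the data of two jobs settle the order of their start times. The known rule is the following.

**Theorem 1** (Elmaghraby and Park). *Some optimal schedule has $S_h\le S_i$, provided that $p_h\le p_i$ and $w_h\ge w_i$.*

This says nothing when $h$ is the longer job, however heavy it is. Define

$$\psi(x)=\begin{cases}1,&0<x\le1,\\ x+1,&1<x\le2,\\ 2x-1,&x>2.\end{cases}$$

A composite job is a block of consecutive jobs on one machine. Its processing time and weight are the totals for the block.

**Theorem 2.** *If $w_h/w_i>\psi(p_h/p_i)$, then $S_h\le S_i$ in every optimal schedule. The same holds for disjoint composite jobs of an optimal schedule. Moreover, if jobs are numbered in SWPT order, a single optimal schedule has $S_h\le S_i$ for all $h<i$ with $w_h/w_i\ge\psi(p_h/p_i)$.*

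**Proof.** Scale the data so that $p_i=w_i=1$, and put $x=p_h$ and $z=w_h$. Suppose that $z>\psi(x)$ and that an optimal schedule has $\delta=S_h-S_i>0$. Since $z>x$, Smith's rule puts $h$ and $i$ on different machines. Let $\Delta$ be the total weight following $i$ on its machine, minus the total weight following $h$ on its machine. Consider four changes to the schedule:

(a) exchange the final parts of the two sequences, beginning with $i$ and $h$;

(b) exchange only $i$ and $h$;

(c) move $i$ to the position directly after $h$;

(d) move $h$ directly before $i$, and exchange the former successors of $i$ with those of $h$.

None of them can reduce the cost, so, respectively,

$$\delta(1+\Delta-z)\ge0,\tag{1}$$
$$\delta(1-z)+(x-1)\Delta\ge0,\tag{2}$$
$$\delta+x-\Delta\ge0,\tag{3}$$
$$x-z\delta+(\delta-1)\Delta\ge0.\tag{4}$$

By (1), $\Delta\ge z-1>0$. If $x\le1$, this contradicts (2). For $x>1$ there are three cases.

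- If $\delta\le1$, then (1) and (4) give $z\delta\le x-(1-\delta)(z-1)$, so $z\le x+1-\delta$.
- If $1<\delta\le x$, then (3) and (4) give $z\delta\le x+(\delta-1)(\delta+x)$, so $z\le\delta+x-1\le2x-1$.
- If $\delta>x$, then (2) and (3) give $z-1\le(x-1)(\delta+x)/\delta<2(x-1)$.

Each case contradicts $z>\psi(x)=\max\{x+1,2x-1\}$. The argument is unchanged for composite jobs.

For the last assertion, multiply each $w_i$ by $(1+\theta)^{-i}$, where $\theta>0$. All the relevant inequalities become strict. There are finitely many schedules without idle time, so one of them is optimal for arbitrarily small $\theta$, and hence for $\theta=0$. □

To show that $\psi$ cannot be lowered, we use auxiliary jobs which depend on a large number $M$. A *head* has weight $M$ and a fixed processing time. A *tail* has processing time $M$ and a fixed weight. A job whose weight and processing time both equal $M$ counts as both a head and a tail.

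**Lemma 1.** *Add heads and tails to a fixed set of jobs, in such a way that some schedule has every head first and every tail last on its machine. For sufficiently large $M$, every optimal schedule has this form.*

**Proof.** Without idle time, the cost is $\sum_i p_iw_i+\sum p_hw_i$, where the second sum is over pairs with $h$ before $i$ on the same machine. The first sum does not depend on the schedule. The second is independent of $M$ for a schedule of the stated form, and tends to infinity with $M$ for any other. □

**Theorem 3.** *For every $m\ge2$ and any two jobs with $w_h/w_i<\psi(p_h/p_i)$, there is an instance containing them in which every optimal schedule has $S_h>S_i$.*

**Proof.** Scale as before. Add two heads with processing times $1$ and $1+\delta$, two tails with weights $1+D$ and $1$, and $m-2$ jobs which are both heads and tails. Here $\delta>0$ and $D\ge0$. By Lemma 1, these last $m-2$ jobs each occupy a machine alone. Of the other two machines, call the one with the shorter head *early* and the other *late*.

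The heavier tail is best placed on whichever of the two machines becomes free first. Up to a common constant, the least costs of the four placements of $h$ and $i$ are therefore

$$\begin{aligned}
c_1&=z\delta+D\min\{1,\delta+x\}&&(i\text{ early},\ h\text{ late}),\\
c_2&=\delta+D\min\{x,\delta+1\}&&(h\text{ early},\ i\text{ late}),\\
c_3&=\min\{x,z\}+D\min\{x+1,\delta\}&&(\text{both early}),\\
c_4&=\min\{x,z\}+(1+z)\delta&&(\text{both late}).
\end{aligned}$$

It suffices to make $c_1$ strictly smallest. If $z<1$, take $D=0$ and $\delta$ small. Otherwise $x>1$, and two cases remain.

If $z<x+1$, take $z-1<D<\min\{x,z\}$ and $\delta$ small. Then $c_2-c_1=\delta(1+D-z)>0$. Also, as $\delta\to0$, we have $c_1\to D$ and $c_3,c_4\to\min\{x,z\}$.

If $x+1\le z<2x-1$, take $\delta=x$. Then $c_1=zx+D$, $c_2=c_3=x+Dx$ and $c_4=zx+2x$. Any $D$ with $x(z-1)/(x-1)<D<2x$ will do, and one exists because $z<2x-1$. □

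The gain over Theorem 1 is appreciable. If all data are independent and uniform on $[0,1]$, the probability that two given jobs are ordered rises from $1/2$ to

$$\frac12+\int_1^\infty\frac{dx}{2x^2\psi(x)}=\frac12+\frac12\ln\frac43\approx0.644.$$

The numerical example of [4] provides an illustration. It has three machines and the six jobs

$$(p_i,w_i)=(3,75),\ (3,66),\ (4,80),\ (5,50),\ (2,10),\ (4,4).$$

List scheduling in this order costs 1225, while the Lagrangean bound of [4] is 1198. Theorem 2 gives an optimal schedule with $S_1,S_2,S_3\le S_4\le S_5\le S_6$, where the relation between jobs 4 and 5 is not available from Theorem 1. List scheduling in the order of these start times delays no job. Thus 1225 is shown to be optimal without any search.

## 3. The proposed elimination test

### 3.1. Tail weights

From now on we use the branching rule of Sarin et al. [19]. Jobs are numbered in SWPT order, and a node at level $k$ is an *assignment* $\sigma$ of jobs $1,\dots,k$ to machines. Each machine processes its jobs in numerical order. Let $T_a$ be the total processing time assigned to machine $a$. For $W\in\mathbb R^m$, define

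$$f(\sigma,W)=\sum_{i=1}^k w_iC_i+\sum_{a=1}^m W_aT_a,\qquad F_k(W)=\min_\sigma f(\sigma,W),$$

with $F_0=0$. We regard everything still to come on machine $a$ as one composite job, whose unknown weight is $W_a$.

Let $e_a$ be the $a$th unit vector. If $\sigma$ puts job $k$ on machine $a$, and $\sigma^-$ is its restriction to the first $k-1$ jobs, then

$$f(\sigma,W)=p_k(w_k+W_a)+f(\sigma^-,W+w_ke_a).\tag{5}$$

Let $\Omega_k=\sum_{i>k}w_i$. We call $\sigma$ *viable* if $f(\sigma,W)=F_k(W)$ for some $W\ge0$ with $\sum_aW_a=\Omega_k$. The proposed test discards every node that is not viable.

**Theorem 4.** *An assignment of jobs $1,\dots,k$ is viable if and only if it extends to an optimal schedule for some choice of the remaining jobs which has total weight $\Omega_k$ and follows job $k$ in SWPT order.*

**Proof.** Suppose that $\sigma$ extends to an optimal schedule, and let $W_a$ be the weight of the remaining jobs on machine $a$. Replacing $\sigma$ by $\tau$ changes the cost by $f(\tau,W)-f(\sigma,W)$, so $\sigma$ is viable.

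Conversely, let $W$ show that $\sigma$ is viable, and add a tail of weight $W_a$ whenever $W_a>0$. For large $M$, the tails follow job $k$ in SWPT order, and Lemma 1 places them last on distinct machines. Number the machines so that the tail of weight $W_a$ is on machine $a$. The schedule given by an assignment $\tau$ then costs $f(\tau,W)+M\Omega_k$, which is minimized by $\sigma$. □

Thus, if a test knows only the scheduled jobs and $\Omega_k$, and retains every optimal schedule, it cannot discard more than ours.

### 3.2. The algorithm

The test can be carried out level by level, without comparing all $m^k$ assignments. Machine weights serve as states in the dynamic program of [14], and the linear interaction between the two parts of a schedule is used in [8]. The removal of redundant linear functions by linear programming is familiar from partially observable Markov decision processes [17].

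**Tail Weight Algorithm.**

*Step 1.* Sort the jobs into SWPT order, let $L_0$ contain the empty assignment, and set $k=1$.

*Step 2.* Form *candidates* by extending each member of $L_{k-1}$ with job $k$ in each of the $m$ possible ways.

*Step 3.* Let $L_k$ consist of the candidates $\sigma$ for which the following linear system in $W$ is feasible:

$$W\ge0,\qquad \sum_aW_a=\Omega_k,\qquad f(\sigma,W)\le f(\tau,W)\ \text{ for every candidate }\tau.$$

*Step 4.* If $k<n$, increase $k$ by one and return to Step 2. Otherwise, output any member of $L_n$.

**Theorem 5.** *The list $L_k$ consists of exactly the viable assignments at level $k$, and the output is optimal. For fixed $m$, the algorithm uses $O(n\log n+\sum_k|L_k|^2)$ arithmetic operations and comparisons.*

**Proof.** We use induction on $k$. Let $W\ge0$ have sum $\Omega_k$. By (5), the restriction of any minimizer of $f(\cdot,W)$ is a minimizer for some $W+w_ke_a$. This vector has sum $\Omega_{k-1}$, so the restriction belongs to $L_{k-1}$. Hence every minimizer is a candidate, and Step 3 tests viability correctly. Since $\Omega_n=0$, the members of $L_n$ are optimal.

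Each node stores its cost, its loads and a pointer to its parent. Step 3 solves $m|L_{k-1}|$ linear programs with $m$ variables and $O(m|L_{k-1}|)$ constraints. In fixed dimension, the number of operations needed for each is linear in the number of constraints (Megiddo [15]). □

### 3.3. A numerical example

Let $m=2$, and let the first three jobs have $(p_i,w_i)=(4,16),(1,3),(2,4)$. Three assignments are shown in Table 1.

Table 1. Assignments for the example

| Machine 1 | Machine 2 | $(T_1,T_2)$ | Cost |
|---|---|---|---|
| 1 | 2, 3 | (4, 3) | 79 |
| 1, 2 | 3 | (5, 2) | 87 |
| 1, 3 | 2 | (6, 1) | 91 |

No single partial schedule dominates the second. Up to symmetry, only the first is cheaper, and it frees no machine before time 3. However, the average of the first and third has loads $(5,2)$ and cost 85. One of these two is therefore better for every $W$, and the second is discarded.

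## 4. Analysis of the algorithm

An instance is *$\phi$-perturbed* if, before sorting, the pairs $(p_i,w_i)$ are independent and each has a density on $[0,1]^2$ that is at most $\phi$. The densities may differ from job to job and are otherwise arbitrary. The case $\phi=1$ is the continuous analogue of the test problems in [4]. For large $\phi$, an adversary may confine each job to a square of side $\phi^{-1/2}$.

**Theorem 6.** *For a $\phi$-perturbed instance and every level $k$,*

$$\mathbb E\,|L_k|^2\le2(9n^3\phi)^{4m(m+4)}.$$

*Hence, for fixed $m$, the expected size of the search tree and the expected number of operations of the Tail Weight Algorithm are polynomial in $n$ and $\phi$.*

The plan is to show that, for a random $W$, few assignments come close to minimizing $f(\cdot,W)$. A near tie between two machines for job $l$ restricts $p_l$ to a short interval, provided that the weights following job $l$ on each machine are known. The difficulty is that these weights result from an optimization which itself depends on $p_l$. We overcome it by a volume-preserving change of variables which makes them coordinates.

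### 4.1. Deviations

In this subsection and the next, jobs $1,\dots,k$ form an arbitrary list, not necessarily in SWPT order, where $k\le n$. The definitions of $f$ and $F_l$, and equation (5), still apply. Put

$$G_l(y,a)=p_l(w_l+y_a)+F_{l-1}(y+w_le_a).$$

This is the least value of $f(\cdot,y)$ over assignments of jobs $1,\dots,l$ which put job $l$ on machine $a$.

Given $W$ and an assignment $\sigma$ of all $k$ jobs, define

$$y^l=W+\sum_{i=l+1}^kw_ie_{\sigma(i)},\qquad \rho_l=G_l(y^l,\sigma(l))-F_l(y^l)\ge0.$$

We call $\rho_l$ the *regret* of job $l$. It does not depend on how $\sigma$ assigns earlier jobs. If $\sigma_l$ denotes the restriction of $\sigma$ to the first $l$ jobs, then (5) gives by induction

$$f(\sigma_l,y^l)-F_l(y^l)=\rho_1+\dots+\rho_l.\tag{6}$$

We say that $\sigma$ is *$\varepsilon$-optimal* if $f(\sigma,W)\le F_k(W)+\varepsilon$, that is, if its regrets sum to at most $\varepsilon$.

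The data and $W$ are *generic* if the $m^k$ values $f(\sigma,W)$ are distinct. In that case, for any $\sigma$ and $l$, the values $f(\tau,y^l)$ are distinct as $\tau$ ranges over assignments of the first $l$ jobs. Indeed, substituting $\tau$ for $\sigma_l$ changes $f(\sigma,W)$ by $f(\tau,y^l)-f(\sigma_l,y^l)$. So exactly one machine minimizes $G_l(y^l,\cdot)$, and we call it the *preferred* machine of job $l$.

A job which is not on its preferred machine is a *deviation*. Working backwards from job $k$, we see that an assignment is determined by its deviations and their machines. Descriptions of this kind go back to the ranking of shortest paths by Hoffman and Pavley [10].

Suppose that $\sigma$ has exactly $r\ge1$ deviations $l_1<\dots<l_r$. Put $l_{r+1}=k$ and $B_s=\{l_s+1,\dots,l_{s+1}\}$ for $s=1,\dots,r$, where $B_r$ may be empty. The first job of $B_s$ on a machine is called a *leader*. The *pattern* of $\sigma$ records, for each $s$:

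- the position $l_s$, its preferred machine $a_s$, and its actual machine $b_s\ne a_s$;
- for each machine, the position of its leader in $B_s$, or the fact that it has none.

### 4.2. The volume of a pattern

The next lemma is the main step. Recovering a solution from a short description, without revealing certain random coefficients, is an idea used for linear objectives in [7, 16]. Here it serves to prove that our change of variables is injective.

**Lemma 2.** *Fix a pattern with $r$ deviations and $q$ leaders. Fix all job data in $[0,1]$, except for $p_{l_1},\dots,p_{l_r}$ and the weights of the leaders. Let $A$ be the set of values of these $r+q$ numbers in $[0,1]$, and of $W\in[0,2n]^m$, which are generic and for which some $\varepsilon$-optimal assignment has the given pattern. Then*

$$\operatorname{vol}A\le(3n)^{m+q}(3\sqrt\varepsilon)^r.$$

**Proof.** Assume that $A$ is nonempty. At each point of $A$, the assignment $\sigma$ with the given pattern is unique. Thus $A$ is a disjoint union of finitely many measurable sets $A_\sigma$.

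*The change of variables.* Write $Y^s=y^{l_s}$, so that $Y^{r+1}=W$. If machine $a$ has no leader in $B_s$, then $Y^s_a=Y^{s+1}_a$. If its leader is $g$, then

$$Y^s_a=Y^{s+1}_a+w_g+\sum_{i\in B_s\setminus\{g\},\ \sigma(i)=a}w_i,\tag{7}$$

and we denote this number by $u_g$. The weights in the last sum are among the fixed data.

Let $\Psi$ be the map on $A$ which replaces each leader weight $w_g$ by $u_g$ and leaves the other coordinates alone. On each $A_\sigma$ it is affine. If we list $W$ first and then the leaders by decreasing $s$, its matrix is triangular with unit diagonal. It therefore preserves the volume of each $A_\sigma$. Note also that every entry $Y^s_a$ is one of the variables $(W,u)$, and that the pattern alone determines which one.

*Recovery of the weights.* We claim that, for a point of $A$, the values $W,u,p_{l_1},\dots,p_{l_s}$ determine the weights of the leaders in $B_1,\dots,B_s$.

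We use induction on $s$, and may assume that $B_s$ is nonempty. All data of jobs $1,\dots,l_s$ are known, by the induction hypothesis or, for $s=1$, because none of these jobs is a leader. The vectors $Y^s$ and $Y^{s+1}$ are also known. Hence we know the unique assignment $\tau$ of these jobs which minimizes $f(\cdot,Y^s)$.

Call an assignment $\gamma$ of $B_s$ *admissible* if it has exactly the prescribed leaders on the prescribed machines and, when $s<r$, puts job $l_{s+1}$ on machine $b_{s+1}$. Write $\tau\gamma$ for the combined assignment. The restriction $\beta$ of $\sigma$ to $B_s$ is admissible.

If we substitute $\tau$ for the first $l_s$ decisions of $\sigma$, the first $l_s$ regrets become zero and the later regrets are unchanged. By (6),

$$f(\tau\beta,Y^{s+1})=\begin{cases}G_{l_{s+1}}(Y^{s+1},b_{s+1}),&s<r,\\ F_k(W),&s=r.\end{cases}$$

Therefore $\beta$ minimizes $f(\tau\gamma,Y^{s+1})$ over admissible $\gamma$. By genericity, it is the only minimizer.

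The numbers in this minimization which are not yet known are the leader weights in $B_s$ and, when $s<r$, the processing time $p_{l_{s+1}}$. A leader has the same predecessors under every admissible $\gamma$, so the terms containing its weight do not depend on $\gamma$. When $s<r$, job $l_{s+1}$ is always last on machine $b_{s+1}$, so the terms containing its processing time do not depend on $\gamma$ either.

Thus the unknown numbers cancel from every comparison, and $\beta$ is determined by the known ones. Equation (7) now gives the leader weights in $B_s$, which proves the claim. The case $s=r$ shows that $\Psi$ is injective, so $\operatorname{vol}A=\operatorname{vol}\Psi(A)$.

*Integration.* For $l=l_s$, the regret is

$$\rho_l=p_l(Y^s_{b_s}-Y^s_{a_s})+F_{l-1}(Y^s+w_le_{b_s})-F_{l-1}(Y^s+w_le_{a_s}).$$

By the claim, the last two terms are determined by $W,u,p_{l_1},\dots,p_{l_{s-1}}$. Given these values, the condition $0<\rho_l\le\varepsilon$ confines $p_{l_s}$ to an interval of length at most

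$$\min\left\{1,\frac{\varepsilon}{|Y^s_{b_s}-Y^s_{a_s}|}\right\}\le\left(\frac{\varepsilon}{|Y^s_{b_s}-Y^s_{a_s}|}\right)^{1/2}.$$

All entries of $W$ and $u$ lie in $[0,3n]$. Integrating over $p_{l_r},\dots,p_{l_1}$ in this order, we obtain

$$\operatorname{vol}\Psi(A)\le\int_{[0,3n]^{m+q}}\ \prod_{s=1}^r\left(\frac{\varepsilon}{|Y^s_{b_s}-Y^s_{a_s}|}\right)^{1/2}dW\,du.$$

The variables $Y^s_{b_s}$ and $Y^s_{a_s}$ are different, since they belong to different machines. For $s>1$, job $l_s$ lies in $B_{s-1}$ and is on machine $b_s$, so this machine has a leader in $B_{s-1}$. Consequently, the variable $Y^s_{b_s}$ occurs in none of the first $s-1$ factors.

We may therefore integrate over $Y^r_{b_r},\dots,Y^1_{b_1}$ in turn. Each step removes one factor and contributes at most

$$2\int_0^{3n}\sqrt{\varepsilon/t}\;dt=4\sqrt{3n\varepsilon}\le3n\cdot3\sqrt\varepsilon.$$

Each of the other $m+q-r$ variables contributes $3n$. □

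### 4.3. The expected number of nodes

We return to a $\phi$-perturbed instance and the list of its first $k$ jobs in SWPT order. Let $W$ be uniform on $[0,2n]^m$ and independent of the instance. Almost surely, distinct sets of jobs have distinct total processing times. The difference $f(\sigma,W)-f(\tau,W)$ is then a nonconstant affine function of $W$ whenever $\sigma\ne\tau$. So the data and $W$ are almost surely generic. Put $K=(9n^3\phi)^{m+2}$.

**Lemma 3.** *For $r\ge1$, the probability that some $\varepsilon$-optimal assignment has at least $r$ deviations is at most $(K\sqrt\varepsilon)^r$.*

**Proof.** Given such an assignment, keep its last $r$ deviations and, working backwards, give every earlier job its preferred machine. By (6), the result is $\varepsilon$-optimal, and it has exactly $r$ deviations.

Call its deviations and leaders *special*. A *labelled pattern* is a pattern together with the original identity of the job in each special position. The number of labelled patterns with $r$ deviations is at most

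$$\bigl(n^2m^2(n^2+1)^m\bigr)^r\le\bigl(n^4(2n^2)^m\bigr)^r.$$

Fix one, with $q\le mr$ leaders, and condition on the data of all nonspecial jobs. Form a list of length $k$ by putting the special jobs in their prescribed positions and filling the other positions with the earliest nonspecial jobs in SWPT order. This list does not depend on the data of the special jobs. Whenever the labelled pattern occurs, it coincides with the true list.

The joint density of $W$ and the data of the special jobs is at most $(2n)^{-m}\phi^{r+q}$. Apply Lemma 2 to the fixed list, and integrate over the remaining coordinates of the special jobs, each of which lies in $[0,1]$. The labelled pattern is seen to occur with probability at most

$$\phi^{r+q}(3/2)^m(3n)^q(3\sqrt\varepsilon)^r.$$

Summing over labelled patterns gives at most

$$\bigl(3n^4\phi\,(9n^3\phi)^m\sqrt\varepsilon\bigr)^r\le(K\sqrt\varepsilon)^r.\qquad\square$$

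**Proof of Theorem 6.** Choose $\sqrt\varepsilon=1/(8n^4K)$. Let $X$ be the number of $\varepsilon$-optimal assignments, and let $R$ be the largest number of deviations in any of them. An assignment is determined by its deviations and their machines, so $X\le(nm+1)^R\le(2n^2)^R$. Lemma 3 yields

$$\mathbb E X^2\le\sum_{r\ge0}(4n^4K\sqrt\varepsilon)^r=2.$$

Now fix the instance and let $\sigma\in L_k$. Then $f(\sigma,W^0)=F_k(W^0)$ for some $W^0\in[0,n]^m$. The total processing time is at most $n$, and $F_k$ is nondecreasing in each coordinate. Hence, for every $W$ in the cube $W^0+[0,\varepsilon/n]^m$,

$$f(\sigma,W)\le F_k(W^0)+\varepsilon\le F_k(W)+\varepsilon.$$

This cube lies in $[0,2n]^m$. Each member of $L_k$ is therefore $\varepsilon$-optimal with probability at least $(\varepsilon/(2n^2))^m$ over the choice of $W$, and so

$$|L_k|\le(2n^2/\varepsilon)^m\,\mathbb E_WX.$$

Squaring, applying Jensen's inequality and averaging over the instance, we obtain $\mathbb E|L_k|^2\le2(2n^2/\varepsilon)^{2m}$. Finally,

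$$2n^2/\varepsilon=128n^{10}K^2\le(9n^3\phi)^{2m+8},$$

which gives the stated bound. The assertion about operations follows from Theorem 5. □

## 5. Tests which inspect few jobs

In this section, we show that Theorem 6 has no analogue for composite jobs of bounded size. A test is *$\kappa$-local* if its decision depends only on $\Omega_k$ and on the processing times, weights and start times of the last $\kappa$ jobs on each machine. It is *valid* if, on every instance whose optimal schedule is unique up to the numbering of machines, it retains the nodes leading to that schedule. The fourth test of [4], applied in our tree, is valid and 3-local. It remains so when strengthened by the strict form of Theorem 2.

**Theorem 7.** *Let $m=2$ and fix $\kappa\ge1$. There are $\phi$-perturbed instances, with $\phi=O(n^4)$, on which a search pruned only by a valid $\kappa$-local test generates $2^{\Omega(n)}$ nodes with probability one.*

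**Proof.** Put $d=2\kappa+1$, $\eta=2^{-d-1}$, $\theta=\eta^2/(20\kappa n)$ and $\zeta=\theta/(3n)$. Define nominal sizes $v_1=\eta$ and $v_i=2^{1+(i\bmod d)}\eta$ for $i\ge2$. Draw $(p_i,w_i)$ uniformly from

$$[v_i,\ v_i(1+\zeta)]\times[v_i(1-3i\zeta),\ v_i(1-(3i-1)\zeta)].$$

These rectangles lie in the unit square, and the densities are $O(n^4)$. Both $p_i$ and $w_i$ are within $\theta$ of $v_i$. Since $w_i/p_i$ is within $\zeta$ of $1-3i\zeta$, the SWPT order is $1,\dots,n$.

Call an assignment *paired* if jobs $2j-1$ and $2j$ are on different machines whenever both are scheduled. There are $2^{\lceil k/2\rceil}$ paired assignments at level $k$, and their ancestors are paired. It suffices to show that no paired $\sigma$ with $1\le k\le\eta n$ is discarded.

We have $\Omega_k\ge(n-k)(2\eta-\theta)>\eta n>T_1+T_2$. Hence there are $W_1,W_2>0$ with sum $\Omega_k$ and with $T_1+W_1=T_2+W_2$. Let $V$ be the set of jobs visible to the test. Since $\sigma$ is paired, $V$ lies among the last $d$ scheduled jobs.

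Construct a second instance from $V$ as follows. Replace the hidden jobs on each machine, if there are any, by one head with the same total processing time. Then add tails with weights $W_1$ and $W_2$. The test cannot distinguish $\sigma$ from the corresponding node for this instance. We show that, for large $M$, that node leads to the unique optimal schedule.

By Lemma 1, we need only consider schedules with heads first, tails last, and the jobs of $V$ in SWPT order between them. Number the machines by their tails. If such a schedule has loads $T'_a$ before the tails and completion times $C'_i$, then its cost is, up to a constant,

$$\frac12\sum_{a=1}^2(T'_a+W_a)^2+\sum_{i\in V}(w_i-p_i)C'_i.\tag{8}$$

This follows by summing $p_iC'_i=\tfrac12\bigl((C'_i)^2-(C'_i-p_i)^2+p_i^2\bigr)$ along each machine.

Consider such a schedule which differs from the one given by $\sigma$. Let $Z\ne\emptyset$ be the set of original jobs which change machine, where a head counts as the jobs that it replaces. Then $\xi=T'_1-T_1$ is a signed sum of the $p_i$ for $i\in Z$. We claim that the corresponding signed sum of the $v_i$ is a nonzero multiple of $\eta$.

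If $1\in Z$, it is an odd multiple. Suppose that $1\notin Z$. If $Z$ contained a job $i$ with $2\le i\le k-d$, then jobs 1 and 2 would be hidden, so both heads would exist. One head would move, and therefore both would, contrary to $1\notin Z$. Thus $Z$ lies among the last $d$ scheduled jobs. The numbers $v_i/\eta$ for $i\in Z$ are then distinct powers of two, which proves the claim.

It follows that $|\xi|\ge\eta-n\theta\ge\eta/2$. Relative to $\sigma$, the first term of (8) increases by $\xi^2\ge\eta^2/4$. The second changes by at most $2\kappa\cdot2\theta\cdot n=\eta^2/5$. So every other schedule is strictly worse, and a valid test must retain $\sigma$. □

## 6. Concluding remarks

For a fixed number of machines and perturbed data, dominance alone yields a search tree of expected polynomial size. Tests confined to a bounded number of final jobs on each machine do not achieve this in general.

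We have carried out no computational tests. The exponent in Theorem 6 is large, and we make no claim that the Tail Weight Algorithm competes with current codes. Theorem 2, on the other hand, takes constant time for each pair of jobs and can replace Theorem 1 in elimination tests and in the calculation of time windows.

Two questions remain open. Can the exponent $O(m^2)$ in Theorem 6 be reduced to $O(m)$? Does a polynomial bound still hold when only the weights, or only the processing times, are perturbed? Our proof uses both: the weights provide the change of variables, and the processing times break the near ties.
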